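# The Communication Cost of Augmented Transfer Regression Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Doubly robust transfer learning combines a labeled source sample with an unlabeled target sample. When the samples belong to different institutions, how many bits must be exchanged? We answer this question for the semi-non-parametric nuisance models of Liu, Zhang, Liao and Cai (2020). Let $s$ be the smoothness of the nonparametric components divided by the dimension of their argument. Suppose that at least $j\in\{1,2\}$ of the two models are correct and that $js>1/2$. With samples of size $n$ and $B$ bits, exchanged in any number of rounds, the minimax error for the target regression coefficient is of exact order
$$n^{-1/2}+B^{-js-1/2}+(n^jB)^{-s/(2s+1)}.$$
Doubly robust root-$n$ estimation therefore costs $n^{1/(2s)}$ bits, polynomially more than a rate-optimal fit of either model. If both models are correct and $s>1/2$, the cost falls to $n^{1/(4s+1)}$, polynomially less than such a fit. Two messages attain these rates, through a compression step whose error is itself doubly robust. We also determine the cost of using only one message when the models are parametric and of polylogarithmic dimension. Either model alone then needs polylogarithmically many bits, whereas double robustness needs a power of $n$.

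## 1 Introduction

### 1.1 Background

A phenotyping algorithm is often trained on reviewed charts at one health system and then needed at another, where the patient population differs and no labels exist. Liu, Zhang, Liao and Cai (2020) proposed augmented transfer regression learning (ATReL) for this situation. It combines a density ratio model with an imputation model. Each has a parametric part and an unknown function of a low-dimensional covariate, and only one of them has to be correct.

ATReL assumes that both samples are available to the analyst. Its calibration equation for the density ratio matches a source average to a target average at every value of the nonparametric covariate. Health systems, however, often cannot pool their records. With parametric nuisance models, a few summary statistics replace the pooled data. With nonparametric components, it is unclear whether a short summary exists, whether sharing the fitted models is enough, and whether repeated exchanges help.

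### 1.2 Problem statement

The source site holds $n$ independent copies of $(X,Y)$ from $P_1$, with $Y\in[0,1]$. The target site holds an independent sample of $N\ge n$ copies of $X$ from $P_0$. The law of $Y$ given $X$ is the same in both populations. We write $\mu(X)=E(Y\mid X)$ and $w=dP_0/dP_1$, and use $P_0,P_1$ also as expectation operators.

The covariates are $X=(Z,\psi,\phi,A)$. Here $Z\in[0,1]^q$, and $\psi,\phi,A$ are vectors with entries in $[-1,1]$, which may share entries. The first entry of $A$ is $1$. With $g$ the logistic function, the parameter $\beta_0$ solves
$$P_0\big[A\{Y-g(A^\top\beta)\}\big]=0.$$
The working model $g(A^\top\beta)$ need not be correct.

Fix a smoothness $\nu>0$ and a constant $L\ge10$, and put $s=\nu/q$. With $\|\cdot\|_{C^\nu}$ the Hölder norm, let
$$\mathcal V_\psi=\{\psi^\top\alpha+h(Z):\|\alpha\|_1\le L,\ \|h\|_{C^\nu}\le L\},$$
and define $\mathcal V_\phi$ in the same way. The density ratio model and the imputation model are
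$$\log w\in\mathcal V_\psi\qquad\text{and}\qquad g^{-1}(\mu)\in\mathcal V_\phi. \tag{1}$$

In a *$B$-bit protocol*, the sites share random numbers independent of the data and exchange at most $B$ bits, in any number of rounds. Each bit is a function of the sender's sample, the earlier bits and the random numbers. The earlier bits and the random numbers determine who speaks next and when to stop. The target site then computes $\hat\beta$ from everything it has seen. We seek the smallest worst-case root mean squared error over all such protocols.

### 1.3 Literature review and our contribution

Existing methods based on summaries mostly use parametric density ratios. Examples are matching-adjusted comparisons (Signorovitch et al., 2010), entropy balancing (Zhao and Percival, 2017) and the federated estimator of Han et al. (2021). In the opposite direction, Kim et al. (2022) let the source publish one multicalibrated predictor for use in many targets. These works do not determine the number of bits required.

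With pooled data, root-$n$ estimation is known to be possible in several settings where one nuisance function is unrestricted (Hirshberg and Wager, 2021; Liu, Wang and Wang, 2023). Our refitting step is a sample-split version of the higher-order corrections of Robins et al. (2008) and Liu, Mukherjee, Newey and Robins (2017). We claim no novelty for the case of unlimited communication.

Minimax theory under bit constraints has largely concerned sites that sample from a common population (Zhu and Lafferty, 2018; Szabó and van Zanten, 2020). The results closest to ours concern two parties. They include the Gap-Hamming bound of Chakrabarti and Regev (2012) and the bound of Hadar et al. (2019) for estimating a binary or Gaussian correlation. J. Liu (2023) treats density estimation from paired observations, and Gopalan et al. (2025) treat expectations when each party knows its distribution exactly. In our problem the samples are unpaired, both distributions are unknown, and one model restricts only the ratio of the two distributions.

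We make three contributions.

1. We find the minimax rate for every budget $B$, with no logarithmic gap and no smoothness assumption on the covariate densities. To our knowledge, this is the first such rate for covariate shift correction.
2. We give a two-message protocol that attains it. For $s>1/2$, a single tuning is optimal whether one model or both are correct.
3. For parametric models of growing dimension, we find the exact exponent of the cost of one-message double robustness in each direction.

The protocol uses two classical devices: hashing with side information (Slepian and Wolf, 1973) and signs of random projections (Charikar, 2002). The gain of $B^{-1/2}$ from randomization parallels the gain in randomized quadrature (Bakhvalov, 1959). The interactive lower bound follows the information-theoretic strategy of Hadar et al. (2019). We prove a version of their inequality for sub-Gaussian posterior means, which avoids logarithmic losses for our non-Gaussian data.

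### 1.4 Outline of the paper

Section 2 describes the protocol, Section 3 states the results, and Section 4 discusses their scope. Proofs are in the Appendix. The paper is theoretical and contains no numerical study.

## 2 Method

### 2.1 General form of the compressed estimating equation

The target site can estimate $P_0[Ag(A^\top\beta)]$ by itself. The task is therefore to estimate $\theta=P_0[aY]$ for each entry $a$ of $A$. Let $\hat P_1$ and $\hat P_0$ denote averages over the source and target observations in use. Given a weight $\omega(X)$ and an imputation $M(X)$ of $aY$, the augmented estimator is
$$T=\hat P_1[\omega(aY-M)]+\hat P_0M,\qquad ET-\theta=P_1[(\omega-w)(a\mu-M)]. \tag{2}$$
The source can send its term as one number. The expensive part is describing $M$ to the target.

Suppose that $M=M_0+c^\top F$, where $M_0$ is a coarse fit and $F$ is a long feature vector, both known at both sites. If *both* sites replace $c$ by a compressed version $\tilde c$, then $T$ changes by
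$$(\tilde c-c)^\top\tau,\qquad \tau=\hat P_0F-\hat P_1[\omega F]. \tag{3}$$
An unbiased code of $\ell$ bits makes this change of order $\|c\|\|\tau\|/\sqrt\ell$. The correction $c$ is small when the imputation model is correct, and the imbalance $\tau$ is small when the density ratio model is correct. The compression error thus has the same product form as the bias.

### 2.2 Sieves for the nuisance models

For $k$ the $q$th power of an integer, divide $[0,1]^q$ into $k$ equal cubes. Let $b_k(z)$ list, for each cube, the indicator of that cube times the monomials of degree less than $\nu$, in coordinates rescaled to the unit cube. Put
$$\Psi_k=(\psi,\sqrt k\,b_k),\qquad \Phi_k=(\phi,\sqrt k\,b_k).$$
For a vector $t=(t',t'')$ partitioned in the same way, let $|t|_k=\max(\|t'\|_\infty,\sqrt k\|t''\|_\infty)$. A probability measure is *$k$-regular* if the second-moment matrices of $\Psi_k$ and $\Phi_k$ have eigenvalues in $[1/C_0,C_0]$.

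Ordinary least squares can be too biased at the dimensions we need. We instead use the following *refitting* of a response $R$ on a basis $\Psi$ with weight $\rho$. Compute $\hat G=\hat P_1[\rho\Psi\Psi^\top]$ on one source fold. Starting from $c^{(0)}=0$, use a new fold for each of $J$ updates
$$c^{(i)}=c^{(i-1)}+\hat G^{-1}\hat P_1\big[\rho\Psi(R-\Psi^\top c^{(i-1)})\big], \tag{4}$$
and return $c^{(J)}$.

### 2.3 Estimation procedure

Choose $j\in\{1,2\}$ with $js>1/2$. Fix $\kappa\in(1/(2js),1)$ and an integer $J>1/(1-\kappa)$. Let $k$ and $K$ be the largest $q$th powers not exceeding, respectively,
$$\min\{c_0B,\ (n/\log n)^{1/(2s+1)}\}\qquad\text{and}\qquad\min\{(nB^{1/j})^{1/(2s+1)},\ n^\kappa\}.$$
Put $\epsilon=k^{-s}$ and $\ell=\lfloor c_0B\rfloor$. The constants $C_0,C_1,C_2$ are chosen sufficiently large in that order, and then $c_0$ sufficiently small.

The Hölder ball has sup-norm $\epsilon$-entropy $O(\epsilon^{-1/s})$ (Kolmogorov and Tikhomirov, 1961). We can therefore fix sup-norm $\epsilon$-nets $\mathcal N_\psi\subset\mathcal V_\psi$ and $\mathcal N_\phi\subset\mathcal V_\phi$ of size $e^{O(k)}$.

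Split each sample into $2J+4$ folds of equal size, up to rounding. If a source fold is not both $k$-regular and $K$-regular, the source signals failure and the output is $0$.

**Step 1: message from the target.** Using its first fold, the target rounds $\hat P_0\Psi_k$ to the nearest point $t^\circ$ of the grid with mesh $\epsilon$ in the coordinates $t'$ and $\epsilon/\sqrt k$ in the coordinates $t''$. The shared random numbers assign to every grid point an independent uniform string of $\lceil C_2k\rceil$ bits. The target sends the string of $t^\circ$.

**Step 2: preliminary fits.** Using its first fold, the source looks for $v\in\mathcal N_\psi$ and a grid point $t$ with the received string such that
$$|\hat P_1[e^v\Psi_k]-t|_k\le C_1\epsilon. \tag{5}$$
It sets $\tilde\omega=e^v$, or $\tilde\omega=1$ if there is no such pair. It also sets $\tilde m=g(v')$, where $v'\in\mathcal N_\phi$ minimizes $|\hat P_1[\{Y-g(v')\}\Phi_k]|_k$. Write $\dot m=\tilde m(1-\tilde m)$.

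**Step 3: calibration.** On $J+1$ new folds, refit $(Y-\tilde m)/\dot m$ on $\Phi_K$ with weight $1$. Call the result $\hat c_1$, and put $\hat m=\tilde m+\dot m\,\hat c_1^\top\Phi_K$. On $J+1$ further folds, refit $a(Y-\hat m)$ on $\Psi_K$ with weight $\tilde\omega$, and call the result $\hat c_2$. Define
$$\hat c=(\hat c_1,\hat c_2),\qquad F=(a\dot m\Phi_K,\Psi_K),\qquad M_c=a\tilde m+c^\top F.$$

**Step 4: message from the source.** Let $\lambda$ be the smallest integer power of $2$ that is at least $\max(\|\hat c\|,\epsilon)$. Let $G_1,\dots,G_\ell$ be shared standard Gaussian vectors. The source draws independent signs $\xi_i$ with means $(\|\hat c\|/\lambda)\operatorname{sign}(G_i^\top\hat c)$ and forms
$$\tilde c=\frac{\lambda\sqrt{\pi/2}}{\ell}\sum_{i=1}^\ell\xi_iG_i .$$
Over this randomization, for every fixed vector $\tau$,
$$E\tilde c=\hat c,\qquad E\{(\tilde c-\hat c)^\top\tau\}^2\le\frac{\pi\lambda^2\|\tau\|^2}{2\ell}. \tag{6}$$
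The source sends $v'$, $\lambda$, the signs, and the number $\hat P_1[\tilde\omega(aY-M_{\tilde c})]$ computed on its last fold. This number is rounded to a multiple of $2^{-\ell}$, and failure is signaled if its absolute value exceeds $2^\ell$.

**Step 5: regression.** The target adds $\hat P_0M_{\tilde c}$, computed on its last fold. Doing this for each entry $a$ gives a vector $\hat T$. With $\hat P_0$ now the average over the whole target sample, the output is
$$\hat\beta=\arg\max_{\|\beta\|\le2L}\big\{\beta^\top\hat T-\hat P_0\log(1+e^{A^\top\beta})\big\}.$$

## 3 Theoretical analysis

For a function $f$, $\|f\|$ is its $L^2(P_1)$ norm. Except in Theorem 3, all dimensions are fixed. Constants $C$, and those implicit in $\lesssim$ and $\asymp$, depend only on these dimensions, $L$, $\nu$, $\kappa$ and $J$.

**Assumption 1 (Regularity conditions).** The source density of $Z$ and the ratio $w$ lie in $[1/L,L]$. The matrices $P_1\operatorname{Var}_1(\psi\mid Z)$, $P_1\operatorname{Var}_1(\phi\mid Z)$ and $P_0[AA^\top]$ have eigenvalues at least $1/L$. Also, $\|\beta_0\|\le L$.

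**Assumption 2 (Specification of the nuisance models).** At least $j$ of the two statements in (1) hold.

Let $\mathcal P_j$ be the set of pairs $(P_0,P_1)$ satisfying these assumptions. Thus $\mathcal P_1$ is the doubly robust model, in which the misspecified function need not be smooth. We first record the properties of the nuisance estimators, for $n$ and $B$ larger than a constant.

**Proposition 1.** *Under Assumption 1, the following holds with probability at least $1-Cn^{-2}-e^{-k}$. If the density ratio model is correct, then $\|\log\tilde\omega-\log w\|_\infty\le C\epsilon$. If the imputation model is correct, then $\|g^{-1}(\tilde m)-g^{-1}(\mu)\|_\infty\le C\epsilon$.*

**Proposition 2.** *Under Assumption 1, apply (4) with $\Psi=\Psi_K$ or $\Phi_K$, a fixed bounded response $R$, and a fixed weight $\rho$ bounded away from $0$ and $\infty$. Let $c^*$ minimize $P_1[\rho(R-\Psi^\top c)^2]$. If all folds are $K$-regular, then $\|c^{(J)}\|+\|\Psi^\top c^{(J)}\|_\infty\le C$. Moreover, there is an event $\mathcal E$ of probability at least $1-Cn^{-2}$, on which all folds are $K$-regular, such that*
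$$E\big[(c^{(J)}-c^*)(c^{(J)}-c^*)^\top1_{\mathcal E}\big]\preceq Cn^{-1}I.$$
*Here $C$ also depends on the bounds for $R$ and $\rho$.*

Define
$$r_j(n,B)=n^{-1/2}+B^{-js-1/2}+(n^jB)^{-s/(2s+1)}.$$
Then $r_j(n,B)\lesssim n^{-1/2}$ exactly when $B\gtrsim B_j^*$, where
$$B_1^*=n^{1/(2s)},\qquad B_2^*=\max\{n^{1/(4s+1)},\ n^{1/(2s)-1}\}.$$

**Theorem 1.** *Let $js>1/2$, $N\ge n$ and $B\ge1$.*

*(a) The protocol of Section 2.3, replaced by $\hat\beta=0$ when $n$ or $B$ is below a constant, uses at most two messages and $B$ bits. It satisfies*
$$\sup_{\mathcal P_j}\{E\|\hat\beta-\beta_0\|^2\}^{1/2}\lesssim r_j(n,B).$$

*(b) If $s>1/2$, the protocol tuned for $j=1$ also has error $O\{r_2(n,B)\}$ over $\mathcal P_2$.*

*(c) Suppose that both models are correct and $B/B_2^*\to\infty$. Average $\hat T$ over the $2J+4$ cyclic rotations of the folds, dividing the budget equally. Then, with $H=P_0[\dot g(A^\top\beta_0)AA^\top]$,*
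$$H(\hat\beta-\beta_0)=\frac1n\sum_{\rm source}wA(Y-\mu)+\frac1N\sum_{\rm target}A\{\mu-g(A^\top\beta_0)\}+o_p(n^{-1/2}).$$

Part (c) is the efficient expansion that ATReL attains with pooled data. The next theorem shows that additional rounds cannot improve on part (a).

**Theorem 2.** *Let $js>1/2$, $N\ge n$ and $B\ge1$. If $j=2$ and $s<1/2$, assume also that $N\le Ln$. Every $B$-bit protocol satisfies*
$$\sup_{\mathcal P_j}\{E\|\hat\beta-\beta_0\|^2\}^{1/2}\gtrsim r_j(n,B).$$
*For $j=1$, this remains true if the imputation model is known to be correct. When $N\le Ln$, it also remains true if the density ratio model is known to be correct.*

Consequently, root-$n$ estimation over $\mathcal P_j$ is possible if and only if $B\gtrsim B_j^*$.

**Remark 1.** A nuisance function can be described to its optimal estimation accuracy $n^{-s/(2s+1)}$ with $O(n^{1/(2s+1)})$ bits. For $s>1/2$,
$$B_2^*\ll n^{1/(2s+1)}\ll B_1^*.$$
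For a scalar $Z$ and $\nu=2$, these three quantities are $n^{1/9}$, $n^{1/5}$ and $n^{1/4}$. Exchanging the fitted models at their statistical accuracy is thus more than is needed when both are correct, and too little for double robustness. Knowing which of the two models is correct does not reduce the order of the cost when $N\asymp n$.

**Remark 2.** The two terms of $B_2^*$ cross at $s=1/\sqrt8$. Below this value, the cost comes from components of the nuisance functions that are too weak to be estimated at either site but are correlated between the sites. The exponent of $B_j^*$ tends to $1$ as $js$ decreases to $1/2$.

We now ask whether one message could replace two. Consider the parametric version of the problem: there is no $Z$, the nonparametric components are constants, $A=1$, and $\psi=\phi$ has dimension $p=\lceil(\log n)^\eta\rceil$ for a fixed $\eta>1$. Assumption 1 is read with unconditional variances, and $N\ge n$. In a one-message protocol, the receiving site reports the estimate. Call a sequence of protocols *nearly root-$n$* if its worst-case root mean squared error is at most $n^{-1/2+o(1)}$.

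**Theorem 3.** *In this parametric setting, the following hold for nearly root-$n$ estimation.*

*(a) One message of $O(p\log n)$ bits suffices if a specified model is correct. It goes from source to target for the imputation model, and from target to source for the density ratio model. Two such messages suffice over $\mathcal P_1$.*

*(b) Over $\mathcal P_1$, with one message from source to target, $n^{(\eta-1)/(\eta+1)+o(1)}$ bits are necessary and sufficient.*

*(c) Over $\mathcal P_1$, with one message from target to source, $n^{1+o(1)}$ bits are necessary and sufficient.*

**Remark 3.** With a linear imputation model, the target covariate means alone allow the source to compute a doubly robust estimate (Zhao and Percival, 2017). Part (c) shows that with a logistic model, the target must send essentially as many bits as $n$ records contain. Part (b) limits the size of any predictor that the source publishes in advance for use in unknown targets.

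## 4 Discussion

**Contribution and limitation.** Theorems 1 and 2 determine how accuracy depends on communication under the nuisance models of ATReL. The class $\mathcal P_1$ leaves the misspecified function unrestricted. Liu, Zhang, Liao and Cai (2020) also assume that the limit of the misspecified fit is smooth, and our lower bound for $j=1$ does not apply under that extra assumption. We have not treated $js\le1/2$, and we give a limiting distribution only when both models are correct. A short message is also not a formal privacy guarantee.

**Computation.** Steps 1 and 2 search over nets, which removes logarithmic factors from the bit count. We do not claim that this search is efficient. The remaining steps use linear algebra and one concave maximization.

**The $N\gg n$ scenario.** For $s>1/2$, the rates do not depend on $N$, so additional unlabeled records save no communication. For $j=2$ and $s<1/2$, our lower bound uses the sampling noise of the target. Whether a much larger target sample helps in that case remains open.

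# Appendix

## A Proof of Theorem 1

The loss is bounded, so we may assume that $n$ and $B$ exceed any given constant. By Taylor's theorem, each element of $\mathcal V_\psi$ is within $Ck^{-s}$ in sup norm of the span of $\Psi_k$. This fact and the following lemma also hold for $\Phi_k$, and with $K$ in place of $k$.

**Lemma A1.** *Suppose that Assumption 1 holds, and let $\rho$ be bounded away from $0$ and $\infty$.*

*(a) The matrix $G=P_1[\rho\Psi_k\Psi_k^\top]$ has eigenvalues bounded away from $0$ and $\infty$. For fixed $\rho$, its average $\hat G$ over a fold satisfies $\|\hat G-G\|_{\rm op}\le C\sqrt{k\log n/n}$ with probability at least $1-n^{-2}$.*

*(b) For every $k$-regular measure $Q$, bounded function $f$ and vector $c$,*
$$|Q[f\Psi_k]|_k\le C\|f\|_\infty,\qquad \|c\|+\|c^\top\Psi_k\|_\infty\le C\,|Q[\rho\Psi_k\Psi_k^\top]c|_k.$$

*Proof.* (a) Write $f=c^\top\Psi_k=\psi^\top c'+u(Z)$. Conditioning on $Z$ gives $\|f\|^2\ge\|c'\|^2/L$, and hence $\|u\|\le C\|f\|$. The bounds on the density of $Z$ give $\|u\|\asymp\|c''\|$. Thus $\|f\|\asymp\|c\|$.

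Both the dimension of $\Psi_k$ and its squared Euclidean norm are at most $Ck$. The matrix Bernstein inequality (Tropp, 2012) therefore gives
$$\Pr(\|\hat G-G\|_{\rm op}>x)\le Ck\exp\{-nx^2/(Ck)\},\qquad 0<x\le1.$$

(b) The constant monomials show that each cube has $Q$-mass at most $C_0/k$. This gives the first inequality.

For the second, put $t=Q[\rho\Psi_k\Psi_k^\top]c$. Then $\|c\|\le C\|t\|\le C|t|_k$. Next,
$$Q[\rho kb_kb_k^\top]c''=t''-Q[\rho(\psi^\top c')\sqrt k\,b_k].$$
Every entry on the right is at most $C|t|_k/\sqrt k$ in absolute value. The matrix on the left is block diagonal, with blocks of fixed size and bounded inverses. Hence $\sqrt k\|c''\|_\infty\le C|t|_k$, which gives the sup-norm bound. ∎

In particular, for large $C_0$ all source folds are $k$-regular and $K$-regular with probability at least $1-Cn^{-2}$.

**Proof of Proposition 1.** Suppose that the density ratio model is correct. After the scaling in $|\cdot|_k$, each coordinate of $\Psi_k$ is bounded by $Ck$ and has second moment at most $Ck$ in both populations. Bernstein's inequality and a union bound give, with probability at least $1-n^{-2}$,
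$$|\hat P_0\Psi_k-\hat P_1[w\Psi_k]|_k\le C\sqrt{k\log n/n}\le C\epsilon.$$
By Lemma A1(b), the grid point $t^\circ$ and the net point nearest to $\log w$ then satisfy (5) for large $C_1$.

At most $e^{Ck}$ pairs $(v,t)$ satisfy (5). For large $C_2$, the probability that one of them has $t\ne t^\circ$ and the same string as $t^\circ$ is at most $e^{-k}$. Outside these events, the selected $v$ satisfies
$$|\hat P_1[(e^v-w)\Psi_k]|_k\le C\epsilon.$$
Write $e^v-w=\rho(v-\log w)$, where $\rho$ is bounded away from $0$ and $\infty$. Write also $v-\log w=c^\top\Psi_k+f$ with $\|f\|_\infty\le C\epsilon$. The two inequalities of Lemma A1(b), applied to $Q=\hat P_1$, give $\|c^\top\Psi_k\|_\infty\le C\epsilon$, as required.

If the imputation model is correct, Bernstein's inequality gives $|\hat P_1[(Y-\mu)\Phi_k]|_k\le C\epsilon$. By the choice of $v'$, also $|\hat P_1[(\tilde m-\mu)\Phi_k]|_k\le C\epsilon$. The same argument applies with $g$ in place of the exponential. ∎

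**Proof of Proposition 2.** On regular folds, Lemma A1(b) bounds the $i$th update, in both norms, by $C\|R-\Psi^\top c^{(i-1)}\|_\infty$. Since $J$ is fixed, the first claim follows by induction.

Let $G=P_1[\rho\Psi\Psi^\top]$ and $\Gamma=I-\hat G^{-1}G$. Let $\mathcal E_i$ be the event that $\|\Gamma\|_{\rm op}\le C\sqrt{K\log n/n}$ and that the folds used up to update $i$, including the fold for $\hat G$, are regular. Put $\mathcal E=\mathcal E_J$. By (4),
$$c^{(i)}-c^*=\Gamma(c^{(i-1)}-c^*)+\hat G^{-1}\zeta_i,\qquad \zeta_i=(\hat P_1-P_1)[\rho\Psi(R-\Psi^\top c^{(i-1)})].$$
Thus, on $\mathcal E$,
$$c^{(J)}-c^*=-\Gamma^Jc^*+\sum_{i=1}^J\Gamma^{J-i}\hat G^{-1}\zeta_i1_{\mathcal E_{i-1}}.$$
The first term has norm at most $Cn^{-1/2}$ because $J(1-\kappa)>1$. On $\mathcal E_{i-1}$ the residual in $\zeta_i$ is bounded, so the conditional second-moment matrix of $\zeta_i$ is at most $CI/n$. Each of the $J$ summands therefore has second-moment matrix at most $CI/n$. ∎

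**Proof of Theorem 1.**

*Bit count.* The string and the net point take $O(k)$ bits. Since $\epsilon\le\lambda\le C$, so does $\lambda$. The signs and the rounded numbers take $O(\ell)$ bits. The total is at most $B$ for small $c_0$.

*Exceptional events.* On regular folds, $M_{\hat c}$ and $\|\hat P_1[\tilde\omega F]\|$ are bounded. By (6) and Chebyshev's inequality, the number sent in Step 4 is out of range with probability at most $C4^{-\ell}$. Rounding, failure, and the exceptional events of the two propositions therefore add at most
$$C(n^{-2}+e^{-k}+4^{-\ell})\lesssim r_2(n,B)^2\le r_1(n,B)^2$$
to the mean squared error.

We now condition on preliminary fits satisfying Proposition 1. All second moments below are restricted to the events of Proposition 2. For the second refit, that proposition is applied conditionally on the first.

*Decomposition.* Let $T(c)$ be (2) with $\omega=\tilde\omega$ and $M=M_c$, computed on the last folds. Let $\bar T$ be the conditional mean of $T(\hat c)$ given the earlier folds. With $\tau$ as in (3),
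$$T(\tilde c)-\theta=\{T(\hat c)-\bar T\}+(\bar T-\theta)+(\tilde c-\hat c)^\top\tau. \tag{A1}$$
The first term has second moment $O(1/n)$, since its summands are bounded.

For the second term, define the bounded functions
$$e_\omega=1-w/\tilde\omega,\qquad e_m=(\mu-\tilde m)/\dot m.$$
Let $\Pi_1$ be the projection onto the span of $\Phi_K$ in $L^2(P_1)$. Let $\Pi_2$ be the projection onto the span of $\Psi_K$ in $L^2(\tilde\omega P_1)$. Put $e_m^\perp=(I-\Pi_1)e_m$, $e_\omega^\perp=(I-\Pi_2)e_\omega$, and
$$D_1=\hat c_1^\top\Phi_K-\Pi_1e_m,\qquad D_2=\hat c_2^\top\Psi_K-\Pi_2[a(\mu-\hat m)].$$
Proposition 2 and Lemma A1(a) give, for $i=1,2$ and any fixed $f$,
$$E\|D_i\|^2\lesssim K/n,\qquad E\{P_1[fD_i]\}^2\lesssim\|f\|^2/n. \tag{A2}$$
By construction,
$$a\mu-M_{\hat c}=(I-\Pi_2)[a\dot m(e_m^\perp-D_1)]-D_2.$$
Substituting in (2) and using that $\Pi_2$ is self-adjoint,
$$\bar T-\theta=P_1[\tilde\omega a\dot m\,e_\omega^\perp e_m^\perp]-P_1[\tilde\omega a\dot m\,e_\omega^\perp D_1]-P_1[\tilde\omega e_\omega D_2].$$
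By (A2), its root mean square is at most
$$C\big(\|e_\omega^\perp\|\|e_m^\perp\|+n^{-1/2}\|e_\omega\|\big). \tag{A3}$$

For the third term, Lemma A1(a) gives $\|\hat c\|\lesssim\|e_m\|+\|D_1\|+\|D_2\|$. Hence $E\lambda^2\lesssim\|e_m\|^2+\epsilon^2+K/n$. Also $E\tau=P_1[(w-\tilde\omega)F]$, $P_1[FF^\top]\preceq CI$ and $F^\top F\le CK$. Hence $E\|\tau\|^2\lesssim\|e_\omega\|^2+K/n$. Given the preliminary fits, $\tau$ and $\hat c$ are independent. By (6), the third term has root mean square at most
$$CB^{-1/2}\big(\|e_\omega\|+\sqrt{K/n}\big)\big(\|e_m\|+\epsilon+\sqrt{K/n}\big). \tag{A4}$$

*Use of the models.* If the density ratio model is correct, Proposition 1 gives $e_\omega=\log\tilde\omega-\log w+O(\epsilon^2)$ uniformly. Both logarithms belong to $\mathcal V_\psi$. Therefore
$$\|e_\omega\|\lesssim\epsilon,\qquad\|e_\omega^\perp\|\lesssim K^{-s}+\epsilon^2.$$
If the imputation model is correct, then $e_m=g^{-1}(\mu)-g^{-1}(\tilde m)+O(\epsilon^2)$, and the same bounds hold for $e_m$. For an incorrect model both norms are $O(1)$. Thus, when at least $i$ models are correct, (A1) has root mean square at most a constant times
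$$n^{-1/2}+(K^{-s}+\epsilon^2)^i+B^{-1/2}\big(\epsilon+\sqrt{K/n}\big)^i. \tag{A5}$$

*From $\hat T$ to $\hat\beta$.* Except with exponentially small probability, $\hat P_0[AA^\top]\succeq I/(2L)$. The objective in Step 5 is then strongly concave on its domain, so
$$\|\hat\beta-\beta_0\|\lesssim\|\hat T-\hat P_0[Ag(A^\top\beta_0)]\|.$$
Since $P_0[Ag(A^\top\beta_0)]=P_0[AY]$, the bound (A5) holds for $\hat\beta$ as well.

*Part (a).* Take $i=j$ and let $K_0=(nB^{1/j})^{1/(2s+1)}$. Then
$$K_0^{-js}=B^{-1/2}(K_0/n)^{j/2}=(n^jB)^{-s/(2s+1)}.$$
We have $K\le K_0$ and $K^{-js}\lesssim K_0^{-js}+o(n^{-1/2})$. Because $js>1/2$,
$$\epsilon^{2j}\lesssim B^{-2js}+(\log n/n)^{2js/(2s+1)}\le B^{-js-1/2}+o(n^{-1/2}).$$
Finally, $\epsilon\lesssim B^{-s}+\sqrt{K_0/n}$. Indeed, if $c_0B\le(n/\log n)^{1/(2s+1)}$, then $\epsilon\asymp B^{-s}$. Otherwise $B$ is at least a positive power of $n$, and the power of $B$ in $K_0$ absorbs the logarithm. Substitution in (A5) proves (a).

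*Part (b).* Take $j=1$ and $i=2$. Since $s>1/2$, both $K^{-2s}$ and $K/(n\sqrt B)$ are $O(n^{-2s/(2s+1)})=o(n^{-1/2})$. Also $\epsilon^2\lesssim B^{-2s}+o(n^{-1/2})$. The last two terms of (A5) are therefore $O(B^{-2s-1/2})+o(n^{-1/2})$.

*Part (c).* The preceding bounds show that (A3) and (A4) are $o(n^{-1/2})$. Moreover, $\|\tilde\omega-w\|$ and $\|M_{\hat c}-a\mu\|$ tend to $0$ in probability. By a conditional variance bound, the first term of (A1) equals
$$\hat P_1[wa(Y-\mu)]+(\hat P_0-P_0)[a\mu]+o_p(n^{-1/2}).$$
Averaging over rotations replaces the last folds by the full samples. The point $\beta_0$ is interior to the domain in Step 5, so a Taylor expansion of the score equation completes the proof. ∎

## B Proof of Theorem 2

We first bound the information that a protocol can gather about weak dependence between the sites. The first step of the proof is due to Hadar et al. (2019), and the conditioning in the second step is standard in information complexity (Braverman and Rao, 2014). Logarithms are natural.

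**Lemma A2.** *Let $U=(U_1,\dots,U_K)$ and $V=(V_1,\dots,V_K)$. Under $Q$, all $2K$ variables are independent. Let*
$$\frac{dP}{dQ}=\prod_{i=1}^K\{1+f_{1i}(U_i)f_{2i}(V_i)\}.$$
*Suppose that the functions $f_{ri}$ have mean zero, that $|f_{1i}|\le1/2$ and $|f_{2i}|\le1$, and that $E\exp(f_{ri}^2/\sigma_r^2)\le2$ for $r=1,2$. If $\Pi$ is the transcript of a deterministic $B$-bit protocol between the holders of $U$ and $V$, then*
$$\mathrm{KL}(P_{\Pi,V}\,\|\,Q_{\Pi,V})\le C\sigma_1^2\sigma_2^2B$$
*for a universal constant $C$.*

*Proof.* Mutual informations are computed under $P$ unless indicated otherwise.

*Step 1: reduction to mutual information.* The inputs giving any fixed transcript form a product set. Hence $U$ and $V$ are independent given $\Pi$ under $Q$. The marginals of $U$ and $V$ are the same under $P$ and $Q$, so the chain rule gives
$$I(U;V)=\mathrm{KL}(P_{\Pi,V}\|Q_{\Pi,V})+E_P\,\mathrm{KL}(P_{U\mid\Pi,V}\|Q_{U\mid\Pi}).$$
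The last term is at least $I(U;V\mid\Pi)$.

*Step 2: reduction to one pair.* Let $W_i=(U_{<i},V_{>i})$. By the chain rule, $I(U;V\mid\Pi)\ge\sum_iI(U_i;V_i\mid\Pi,W_i)$. Therefore
$$\mathrm{KL}(P_{\Pi,V}\|Q_{\Pi,V})\le\sum_i\{I(U_i;V_i)-I(U_i;V_i\mid\Pi,W_i)\}. \tag{A6}$$
Independence of the pairs gives $I(U_i;\Pi\mid V_i,W_i)\le I(U_i;\Pi\mid U_{<i},V)$. These terms sum to $I(U;\Pi\mid V)\le B$. By symmetry,
$$\sum_i\{I(U_i;\Pi\mid V_i,W_i)+I(V_i;\Pi\mid U_i,W_i)\}\le2B. \tag{A7}$$
It suffices to bound each summand of (A6) by $C\sigma_1^2\sigma_2^2$ times the corresponding summand of (A7).

Fix $i$ and a value of $W_i$. Given $W_i$, the three blocks $U_{>i}$, $V_{<i}$ and $(U_i,V_i)$ are independent. Thus $\Pr(\Pi=\pi\mid U_i=u,V_i=v,W_i)$ has the form $a_\pi(u)b_\pi(v)$. We now drop the index $i$. Let $P'$ and $Q'$ be the laws of $(U,V,\Pi)$ obtained from this channel when the single pair $(U,V)$ has its $P$-law and its $Q$-law, respectively.

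*Step 3: reduction to a covariance.* Apply the Donsker–Varadhan inequality with test function $\log(1+f_1f_2)$, and then use $\log(1+x)\le x$. Under $P'$ this gives
$$I(U;V\mid\Pi=\pi)\ge E\{\log(1+f_1f_2)\mid\pi\}-E(f_1\mid\pi)E(f_2\mid\pi).$$
Let $v_r=Ef_r^2\le\sigma_r^2$, so that $E_{P'}f_1f_2=v_1v_2$. Averaging over $\pi$ gives
$$I_{P'}(U;V)-I_{P'}(U;V\mid\Pi)\le v_1v_2-E_{P'}\operatorname{Cov}_{P'}(f_1,f_2\mid\Pi). \tag{A8}$$

Under $Q'$, the variables $U$ and $V$ are independent given $\Pi$. Put $m_r=E_{Q'}(f_r\mid\Pi)$ and $q_r=E_{Q'}(f_r^2\mid\Pi)$. Then $dP'_\Pi/dQ'_\Pi=1+m_1m_2$. Under $P'$, the conditional means of $f_1$, $f_2$ and $f_1f_2$ are
$$\frac{m_1+q_1m_2}{1+m_1m_2},\qquad\frac{m_2+m_1q_2}{1+m_1m_2},\qquad\frac{m_1m_2+q_1q_2}{1+m_1m_2}.$$
It follows that
$$\operatorname{Cov}_{P'}(f_1,f_2\mid\Pi)=\frac{(q_1-m_1^2)(q_2-m_2^2)}{(1+m_1m_2)^2}.$$
Define $x_r=(q_r-m_r^2)(1-m_r^2)-v_r$. Since $(1+m_1m_2)^{-1}\ge(1-m_1^2)(1-m_2^2)$, the right side of (A8) is at most
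$$-v_2E_{Q'}x_1-v_1E_{Q'}x_2-E_{Q'}x_1x_2. \tag{A9}$$

*Step 4: bounding the covariance.* Let $d_1=\mathrm{KL}(Q'_{U\mid\Pi}\|Q'_U)$, and define $d_2$ likewise for $V$. The exponential moment condition implies
$$\log Ee^{tf_r}\le C\sigma_r^2t^2\ \ (t\in\mathbb R),\qquad \log Ee^{t(f_r^2-v_r)}\le C\sigma_r^4t^2\ \ \big(|t|\le1/(C\sigma_r^2)\big).$$
The Donsker–Varadhan inequality, optimized over $t$, then gives
$$m_r^2\le C\sigma_r^2d_r,\qquad|q_r-v_r|\le C\sigma_r^2(\sqrt{d_r}+d_r).$$
We have $q_r-v_r-2m_r^2\le x_r\le q_r-v_r$, $E_{Q'}q_r=v_r$ and $x_r\ge-v_r$. Consequently,
$$E_{Q'}x_r\ge-C\sigma_r^2E_{Q'}d_r,\qquad -C\sigma_r^2\min(1,\sqrt{d_r})\le x_r\le C\sigma_r^2(\sqrt{d_r}+d_r).$$
The product $x_1x_2$ is negative only when its factors have opposite signs. The last bounds therefore give $-x_1x_2\le C\sigma_1^2\sigma_2^2(d_1+d_2)$. Hence (A9) is at most $C\sigma_1^2\sigma_2^2E_{Q'}(d_1+d_2)$.

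Finally, $P'$ and $Q'$ share the same channel and $dQ'/dP'\le2$. Thus
$$E_{Q'}d_1=I_{Q'}(U;\Pi\mid V)\le E_{Q'}\,\mathrm{KL}(P'_{\Pi\mid U,V}\|P'_{\Pi\mid V})\le2I_{P'}(U;\Pi\mid V).$$
The analogous bound holds for $d_2$. Averaging over $W_i$ and combining (A6) with (A7) proves the lemma. ∎

**Proof of Theorem 2.** Let $Y$ be binary and let $Z$ be uniform in the source. In both populations, let all nonconstant entries of $\psi,\phi,A$ be independent uniform signs, independent of $(Z,Y)$. Then $\beta_0=(g^{-1}(\theta),0,\dots,0)$ with $\theta=P_0Y$. Since $g$ is Lipschitz, it suffices to bound the error for $\theta$.

Comparing $\mu\equiv1/2$ with $\mu\equiv1/2+1/(10\sqrt n)$, both with $w\equiv1$, gives the term $n^{-1/2}$. For the other two terms we may therefore assume that $n$ is large.

*Construction.* Fix a nonzero smooth function $\varphi$ supported inside the unit cube, with $|\varphi|\le1$ and $\int\varphi=0$. Let $\varphi_1,\dots,\varphi_K$ be its rescaled copies on $K$ equal cubes, where $K$ is chosen below. For signs $u_i,v_i$, set
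$$\mu=\frac12+\delta_1\sum_iu_i\varphi_i,\qquad w=1+\delta_2\sum_iv_i\varphi_i,\qquad\delta_1=c_1K^{-s},\quad\delta_2=c_1K^{-(j-1)s}.$$
For a small constant $c_1$, Assumption 1 and the imputation model hold. When $j=2$, so does the density ratio model. Moreover,
$$\theta=\frac12+\delta_1\delta_2\Big(\int\varphi^2\Big)\frac1K\sum_iu_iv_i.$$

We compare two priors. In both, the pairs $(u_i,v_i)$ are independent and have uniform marginals. In the first, $Eu_iv_i=0$. In the second, $Eu_iv_i=\varrho\in(0,1/2]$. The prior means of $\theta$ differ by
$$\Delta=\varrho\,\delta_1\delta_2\int\varphi^2\asymp\varrho K^{-js}.$$
If $K\varrho^2\ge400$, Chebyshev's inequality places $\theta$ within $\Delta/4$ of its prior mean with probability at least $0.96$. An estimator with worst-case root mean squared error at most $\Delta/20$ would then distinguish the priors with both error probabilities at most $0.08$. It is therefore enough to show that the target site's information has laws within total variation distance $1/2$ under the two priors.

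*Application of Lemma A2.* Reveal to both sites which cube contains each observation. These labels are uniform and independent of the signs. Condition on them and on the protocol's random numbers. Let $U_i$ and $V_i$ be the source and target observations in cube $i$. The two priors give the laws $Q$ and $P$ of Lemma A2, with
$$f_{1i}=\varrho E(u_i\mid U_i),\qquad f_{2i}=E(v_i\mid V_i).$$

*The term $B^{-js-1/2}$.* By boundedness, we may take $\sigma_1=2\varrho$ and $\sigma_2=2$. Choose $\varrho=c_2B^{-1/2}$, and let $K$ be the smallest $q$th power that is at least $400/\varrho^2$. For small $c_2$, Lemma A2 and Pinsker's inequality give total variation distance at most $1/2$. Here $\Delta\asymp B^{-js-1/2}$.

*The term $(n^jB)^{-s/(2s+1)}$.* We need only consider the case in which this term exceeds $n^{-1/2}$. For $j=2$ this forces $s<1/2$, so $N\le Ln$.

Take $\varrho=1/2$, and let $K$ be the smallest $q$th power that is at least $C_3(nB^{1/j})^{1/(2s+1)}$, for a large constant $C_3$. Then $K\lesssim n^{1/(2js)}$, and this exponent is less than $1$. With probability tending to one, every cube therefore contains at most $2n/K$ source observations and $2N/K$ target observations.

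The posterior mean $E(u_i\mid U_i)$ is $\tanh(\Lambda/2)$, where $\Lambda$ is the log likelihood ratio of $u_i=1$ against $u_i=-1$. Given $u_i$, the variable $\Lambda$ is a sum of at most $m=2n/K$ independent terms. Each is bounded by $C\delta_1$ and has mean $O(\delta_1^2)$. By Hoeffding's inequality and $|\tanh x|\le\min(1,|x|)$, the posterior mean has sub-Gaussian norm at most
$$C\min(1,\sqrt m\,\delta_1+m\delta_1^2)\le2C\sqrt m\,\delta_1.$$
We may thus take $\sigma_1^2=CnK^{-2s-1}$. For $j=2$, the same argument gives $\sigma_2^2=CnK^{-2s-1}$. For $j=1$, take $\sigma_2=2$.

In either case, Lemma A2 bounds the divergence by $CB(nK^{-2s-1})^j$, which is small for large $C_3$. After adding the probability of an overfull cube, the total variation distance is at most $1/2$. Here $\Delta\asymp(n^jB)^{-s/(2s+1)}$.

The imputation model was correct throughout. For the last claim of the theorem, take $j=1$ and interchange $\delta_1$ and $\delta_2$. The density ratio model is then correct. For the third term we use $\sigma_1=1$ and $\sigma_2^2=CNK^{-2s-1}$, which gives the same bound when $N\le Ln$. ∎

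## C Proof of Theorem 3

Since $A=1$ and $|\beta_0|\le L$, estimating $\beta_0$ is equivalent up to constants to estimating $\theta=P_0Y$. In this appendix, $k$ is an odd integer with $k\sim b\log n/\log\log n$, where the constant $b>0$ is chosen in each argument. Then
$$k!=n^{b+o(1)},\quad k^k=n^{b+o(1)},\quad(p/k)^k=n^{b(\eta-1)+o(1)},\quad C^k=n^{o(1)}. \tag{A10}$$

### C.1 Upper bounds

Let $\Psi=(1,\psi)$, and let $\mathcal N$ be a sup-norm $1/n$-net of the parametric class $\mathcal V_\psi$, with $\log|\mathcal N|=O(p\log n)$. Consider the averages
$$\hat P_0\Psi,\quad\hat P_0g(v),\quad\hat P_1[e^v\Psi],\quad\hat P_1[\{Y-g(v)\}\Psi],\quad\hat P_1[e^vY],\quad\hat P_1[e^vg(v')]$$
for $v,v'\in\mathcal N$. By Hoeffding's inequality, with probability at least $1-1/n$ all their coordinates are within $\delta=n^{-1/2+o(1)}$ of their means.

Choose $\tilde\omega=e^v$ to minimize $\|\hat P_1[e^v\Psi]-\hat P_0\Psi\|_\infty$ over the net. Choose $\tilde m=g(v')$ to minimize $\|\hat P_1[\{Y-g(v')\}\Psi]\|_\infty$.

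For a correct model, the error $f$ of the fitted linear predictor satisfies $\|P_1[\rho f\Psi]\|_\infty\le C\delta$, with $\rho$ bounded away from $0$ and $\infty$. The coefficient vector of $f$ has $\ell_1$ norm $\|f\|_\infty$, so $\|f\|^2\le C\delta\|f\|_\infty$. Assumption 1 gives $\|f\|_\infty\le C\sqrt p\|f\|$. Hence $\|f\|_\infty\le Cp\delta$.

By (2), the estimator $\hat P_1[\tilde\omega(Y-\tilde m)]+\hat P_0\tilde m$ is nearly root-$n$ over $\mathcal P_1$. So are $\hat P_0\tilde m$ and $\hat P_1[\tilde\omega Y]$ under their respective models. These conclusions remain true if the averages are replaced by any estimates with uniform error $n^{-1/2+o(1)}$. All transmitted numbers below are rounded to multiples of $1/n$.

For (a), the target's message is $\hat P_0\Psi$. The source's message is $v'$, together with $\hat P_1[\tilde\omega(Y-\tilde m)]$ in the two-message case. For (c), the target sends $n$ rounded records.

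For (b), the source sends $v'$. It must also enable the target to estimate $P_1[e^{\psi^\top\alpha}R]$ for all $\alpha$ in the net, where $R$ is $Y-\tilde m$ or an entry of $\Psi$. Take $b=1/(\eta+1)$, and split the exponential into its Taylor polynomial of degree $k-1$ and a remainder.

- For the polynomial, the source sends the average of $R$ times each monomial in $\psi$ of degree less than $k$. There are at most $\binom{p+k}{k}=n^{b(\eta-1)+o(1)}$ monomials. Their coefficients have total absolute value at most $e^L$, so the rounding error is $O(1/n)$.
- The remainder is bounded by $e^LL^k/k!=n^{-b+o(1)}$. The source sends $\lceil n^{1-2b}\rceil$ rounded records, over which the target averages $R$ times the remainder.

By Hoeffding's inequality, both parts have error at most $n^{-1/2+o(1)}$, uniformly over $v,v'\in\mathcal N$, with probability at least $1-1/n$. Since $b(\eta-1)=1-2b=(\eta-1)/(\eta+1)$, the message has the claimed length.

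### C.2 Lower bounds

We use a squared-error version of the index argument for one-way communication (Kremer, Nisan and Ron, 1999). For functions on a finite set $\mathbb G$, let $\langle\cdot,\cdot\rangle$ be the inner product under the uniform distribution.

**Lemma A3.** *Let $\varepsilon$ be uniform on $\{\pm1\}^{\mathbb G}$, and let $\Pi$ be a random variable with at most $2^B$ values. Suppose that the Gram matrix of $f_1,\dots,f_M$ is at least $\gamma^2I$, and that $B\le M/4$. Then*
$$\frac1M\sum_{S=1}^ME\operatorname{Var}(\langle\varepsilon,f_S\rangle\mid\Pi)\ge\frac{\gamma^2}{2|\mathbb G|}.$$

*Proof.* Let $\bar\varepsilon=E(\varepsilon\mid\Pi)$ and $\Sigma=E\operatorname{Cov}(\varepsilon\mid\Pi)=I-E\bar\varepsilon\bar\varepsilon^\top$. Pinsker's inequality and independence of the coordinates give
$$\operatorname{tr}(I-\Sigma)=\sum_uE\bar\varepsilon(u)^2\le2I(\varepsilon;\Pi)\le2B.$$
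Let $\mathsf P$ be the rank-$M$ projection onto the span of the $f_S$. Then $\sum_Sf_Sf_S^\top\succeq|\mathbb G|\gamma^2\mathsf P$. The sum of the expected conditional variances is therefore
$$|\mathbb G|^{-2}\operatorname{tr}\Big(\Sigma\sum_Sf_Sf_S^\top\Big)\ge\frac{\gamma^2\operatorname{tr}(\Sigma\mathsf P)}{|\mathbb G|}\ge\frac{\gamma^2(M-2B)}{|\mathbb G|}.\qquad∎$$

Let $m$ be the largest integer with $k2^m\le p$, and let $\mathbb G=(\{\pm1\}^m)^k$. Each of the $k$ blocks has $2^m-1$ nonconstant characters, namely the products of nonempty sets of its coordinates. Let $S=(\chi_1,\dots,\chi_k)$ select one of them from each block. There are $M=(2^m-1)^k$ choices. By (A10), both $M$ and $|\mathbb G|$ are $n^{b(\eta-1)+o(1)}$.

Suppose that $f_S=f(\chi_1,\dots,\chi_k)$ for a fixed function $f$. Then $f_S$ is orthogonal to $\chi_1'\cdots\chi_k'$ for every other choice $S'$. By Bessel's inequality, Lemma A3 applies with
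$$\gamma=|\langle f_S,\chi_1\cdots\chi_k\rangle|.$$

In both constructions below, $u$ is uniform on $\mathbb G$ in the source, and $\psi$ is padded to length $p$ with independent signs. Thus $\operatorname{Var}_1(\psi)=I$. We draw $\varepsilon$ and $S$ independently and uniformly. The sender's sample depends only on $\varepsilon$, and the receiver's only on $S$. After conditioning on the shared random numbers, Lemma A3 bounds the Bayes risk even if the receiver is told $S$.

*Source to target.* Let $\psi$ list the nonconstant characters of all blocks, and set
$$\mu=\frac12+\frac{\varepsilon(u)}4,\qquad w=f_S=\frac{\exp(k^{-1}\sum_i\chi_i)}{\cosh^k(1/k)}=\prod_{i=1}^k\{1+\chi_i\tanh(1/k)\}.$$
Assumption 1 and the density ratio model hold, and $\theta=1/2+\langle\varepsilon,f_S\rangle/4$. Here $\gamma=\tanh^k(1/k)=n^{-b+o(1)}$.

If $B\le M/4$, the mean squared error is at least $n^{-b(\eta+1)+o(1)}$. For every $b<1/(\eta+1)$, a nearly root-$n$ protocol must therefore have $B>M/4$ for all large $n$. Letting $b$ increase to $1/(\eta+1)$ proves (b).

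*Target to source.* Let $x_0$ be a further uniform sign. Let $\psi$ list $x_0$ and the products of $x_0$ with the nonconstant characters of all blocks. Set
$$w=1+\frac{x_0\varepsilon(u)}2,\qquad\mu=g\Big(k^{-1}\sum_ix_0\chi_i\Big),\qquad f_S=g\Big(k^{-1}\sum_i\chi_i\Big)-\frac12.$$
Assumption 1 and the imputation model hold. Since $g-1/2$ is odd, $\mu=1/2+x_0f_S$ and $\theta=1/2+\langle\varepsilon,f_S\rangle/2$.

The identity $g(x)-1/2=\int_0^\infty\sin(tx)/\sinh(\pi t)\,dt$ gives, for odd $k$,
$$\gamma=\Big|\int_0^\infty\frac{\sin^k(t/k)}{\sinh(\pi t)}\,dt\Big|.$$
The numerator changes sign under a shift by $k\pi$, while the denominator at least doubles. The integral is therefore at least half of its part over $[0,k\pi]$. Restricting further to $[k,2k]$ gives
$$\gamma\ge(e^{-2\pi}\sin1)^k=n^{-o(1)}.$$
If $B\le M/4$, the mean squared error is at least $n^{-b(\eta-1)+o(1)}$. Letting $b$ increase to $1/(\eta-1)$ proves (c). ∎
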